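# A Complexity Trichotomy for Maximum Entropy Reasoning in Modal Logics K45, KD45, and S5

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Papai, Kautz and Stefankovic reduced inference in single-agent modal Markov logic to exponentially many calls to a propositional model counter. We determine when this number can be made polynomial, for every finite set of depth one formula templates, with nonnegative weights written in binary and additive error.

There are three cases. In two of them, polynomially many calls give polynomially many bits of precision. In the third, precise inference is Turing equivalent to $\mathrm{PP}^{\mathrm{PP}}$, and approximate inference is equivalent to $\mathrm{NP}^{\mathrm{PP}}$ under randomized Turing reductions.

The classification separates the logics. Consider $m$ positively weighted beliefs whose contents are accessible only through the counter. In *KD45* and *S5*, $2^m$ calls suffice and, unconditionally, $\Omega(2^m/m^{3/2})$ are necessary even for error $1/3$. In *K45*, polynomially many suffice.

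## 1. INTRODUCTION

Inference in propositional Markov logic reduces to model counting. Modal Markov logic, introduced by Papai, Kautz and Stefankovic [12], lets weighted formulas describe the beliefs of an agent as well as the world. Its state space is doubly exponential in the number of propositions. The main result of [12] is that inference nevertheless takes only singly exponential time. The algorithm assumes a propositional model counter and calls it exponentially often in the size of the knowledge base. Its authors suggest that Bonferroni inequalities, approximate counting and sampling could lower the cost.

This leaves open whether the exponential number of calls is inherent. The hardness of propositional inference [15] does not settle the question, because the counter absorbs that hardness. Nor does satisfiability, which is NP-complete in all three logics [7].

Our main contribution is a complete answer in terms of the shapes of the weighted formulas. Polynomially many calls suffice if the formulas never reward belief. They also suffice in *K45* if the rewards for beliefs are monotone, supermodular and independent of the real world. In every other case, the belief operator raises the complexity of precise inference by exactly one level of the counting hierarchy, and a counter used as a black box must be called exponentially often even for a crude estimate.

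The source of the hardness is that a theory with $c$ models is believed in about $2^c$ epistemic states. When several theories compete, maximum entropy therefore selects those with the most models, and spreads the probability evenly over them. Inference must then maximize a model count and count the maximizers. We also show that this hardness persists when the input consists of probabilities instead of weights, and in the limit of infinitely many propositions.

## 2. BACKGROUND

### 2.1 Modal Markov Logic

Let $X$ be the set of truth assignments, or *worlds*, over $n\ge1$ propositions, and let $N=2^n$. For a propositional formula $\phi$, let $[\phi]\subseteq X$ be its set of models and $c(\phi)=|[\phi]|$.

As in [12], an *epistemic situation* is a pair $(x,W)$ with $x\in X$ and $W\subseteq X$. In *K45* every pair is allowed, *KD45* requires $W\ne\emptyset$, and *S5* requires $x\in W$. Propositional formulas are evaluated at the real world $x$. The *modal atom* $B\phi$ holds iff $W\subseteq[\phi]$. All formulas in this paper have depth at most one.

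A knowledge base $\{(w_j,F_j)\}$ gives a situation $\sigma$ the weight $2^{H(\sigma)}$, where $H=\sum_j w_jF_j$. Let $Z_Q$ be the total weight of the situations satisfying $Q$, and let $Z=Z_\top$. Then $\Pr(Q)=Z_Q/Z$. The base $e$ of [12] differs by a rescaling of the weights. This does not affect our results, since perturbing $H$ by at most $2^{-j}$ changes probabilities by $O(2^{-j})$. We often use the fact that changing both $Z_Q$ and $Z$ by at most $\varepsilon Z$, with $\varepsilon\le1/2$, changes their ratio by at most $4\varepsilon$.

Let $B\phi_1,\dots,B\phi_m$ be the modal atoms of the knowledge base and the query. For $S\subseteq\{1,\dots,m\}$ put
$$A_S=\bigcap_{i\in S}[\phi_i],\qquad c(S)=|A_S|,$$
with $A_\emptyset=X$. The *pattern* of $W$ is $Y=\{i:W\subseteq[\phi_i]\}$. Both $H$ and $Q$ are polynomial-time functions of $(x,Y)$.

### 2.2 Counting Complexity

For polynomial-time algorithms, a model counter, a #P oracle and a PP oracle are interchangeable. The last two remain interchangeable relative to any oracle. The counting hierarchy consists of $\mathrm{PP},\mathrm{PP}^{\mathrm{PP}},\dots$. We use the parsimonious Cook–Levin reduction to 3CNF and the following results.

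**F1.** Given a propositional formula $\chi(u,z)$, call an assignment $u$ *heavy* if more than half of the assignments $z$ satisfy $\chi(u,z)$. Deciding whether a heavy $u$ exists is $\mathrm{NP}^{\mathrm{PP}}$-complete [10]. Counting the heavy $u$ is $\mathrm{PP}^{\mathrm{PP}}$-hard [18, 19].

**F2.** For any oracle $O$, a function in $\#\mathrm P^O$ can be approximated within a factor $1+1/k$, with bounded error probability, in time polynomial in the input and $k$ using an $\mathrm{NP}^O$ oracle [8, 17].

**F3.** A set function $g$ is *supermodular* if $g(S\cup S')+g(S\cap S')\ge g(S)+g(S')$ for all $S,S'$. A rational supermodular function on the subsets of an $m$-element set can be maximized in polynomial time with $m^{O(1)}$ evaluations [16].

**F4.** Two players who hold subsets of an $\ell$-element set must exchange $\Omega(\ell)$ bits to decide whether the subsets intersect, even with shared randomness and bounded error [9].

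## 3. CLASSIFYING THE KNOWLEDGE BASES

A *template* is a function $f:\{0,1\}^l\times\{0,1\}^{l'}\to\mathbb Z$. Its first $l$ arguments are *objective* and the others are *modal*. Substituting arbitrary propositional formulas, including $\top$ and $\bot$, gives a *feature*
$$f(\psi_1,\dots,\psi_l;B\phi_1,\dots,B\phi_{l'}).$$
Templates with values in $\{0,1\}$ give ordinary formulas. Integer values also cover groups of formulas that share a weight.

For a finite set $\Gamma$ of templates, a *$\Gamma$-knowledge base* is a list of such features with nonnegative rational weights written in binary. To allow negative weights on $f$, one adds $1-f$ to $\Gamma$.

Fix $\Gamma$ and a logic. An instance consists of the propositions, a $\Gamma$-knowledge base, an arbitrary depth one query $Q$, and an integer $k\ge1$ in unary. *Precise inference* asks for $\Pr(Q)$ within $2^{-k}$. *Approximate inference* asks for it within $1/k$.

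We also consider a *black-box model*. Here the formulas $\phi_1,\dots,\phi_m$ under $B$ are hidden, the rest of the instance is visible, and computation is free. A *call* returns $c(\chi)$, where $\chi$ is any Boolean combination of the $\phi_i$ and the propositions. The algorithm of [12] works in this model.

DEFINITION 1. *In a given logic, $\Gamma$ has*

- *type I if every template is nonincreasing in each modal argument;*
- *type II if it does not have type I, the logic is K45, and every template has the form $f(\xi;\eta)=a(\xi)+b(\eta)$ with $b$ nondecreasing and supermodular;*
- *type III otherwise.*

EXAMPLE 1. *The templates $\neg B\phi$ and $B\phi\supset\psi$ have type I. The template $B\phi$ has type II in K45, but type III in KD45 and S5. Each of $B\phi\vee B\phi'$ and $\psi\supset B\phi$ has type III in all three logics. So does $B\phi$ when weights of both signs are allowed, as they are in [12].*

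| Type | Approximate inference | Precise inference | Black-box calls |
|---|---|---|---|
| I | NP | PP | polynomial in $n,m,k$ |
| II | PP | PP | polynomial in $n,m,k$ |
| III | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{PP}^{\mathrm{PP}}$ | at least $2^{\Omega(m)}$ |

Table 1: The complexity of inference in *K45*, *KD45*, and *S5*

THEOREM 1. *For every finite $\Gamma$ and each of the three logics, both inference problems are polynomial-time Turing equivalent to the classes in Table 1. The upper bounds for approximate inference in types I and III are randomized, and all other reductions are deterministic.*

*The polynomial bounds on calls hold for precise inference. The exponential bound holds for bounded-error randomized algorithms with additive error $1/3$, on instances where $n$ and the length of each weight are $O(m)$.*

In type III, a polynomial-time algorithm with a free model counter would thus collapse the counting hierarchy to $\mathrm P^{\mathrm{PP}}$ if it were precise. An approximate one would give $\mathrm{NP}^{\mathrm{PP}}\subseteq\mathrm{BPP}^{\mathrm{PP}}$.

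For the simplest knowledge bases we also determine the exponent.

THEOREM 2. *Consider the knowledge base $\{(w,B\phi_i):1\le i\le m\}$, with $w>0$ part of the input, and the query $B\phi_1$, in the black-box model. In KD45 and S5, $2^m$ calls determine the answer exactly, and a bounded-error randomized algorithm needs $\Omega(2^m/m^{3/2})$ calls for additive error $1/3$, even when $n=O(m)$. In K45, a number of calls polynomial in $n,m,k$ gives error $2^{-k}$.*

Section 4 gives the algorithms. Section 5 gives the lower bounds and completes both proofs.

## 4. INFERENCE

We begin with a standard observation about sums with large exponents.

LEMMA 1. *Suppose each instance specifies sets $\mathcal A'\subseteq\mathcal A\subseteq\{0,1\}^\ell$, with $\mathcal A\neq\emptyset$ and $\ell$ polynomial, and rationals $e(\omega)$ for $\omega\in\mathcal A$. Suppose membership in both sets and the function $e$ are computable in polynomial time with an oracle $O$. Then*
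$$\sum_{\omega\in\mathcal A'}2^{e(\omega)}\Big/\sum_{\omega\in\mathcal A}2^{e(\omega)}$$
*can be computed within $2^{-k}$ in polynomial time with a $\mathrm{PP}^O$ oracle, and within $1/k$ in randomized polynomial time with an $\mathrm{NP}^O$ oracle.*

PROOF. Find $e^*=\lceil\max_{\mathcal A}e\rceil$ by binary search with $\mathrm{NP}^O$. Replace each term by a nonnegative integer within $1$ of $2^{e(\omega)-e^*+\ell+k+5}$. These integers have polynomial length and are computable in polynomial time from $e(\omega)$. The rounding errors total at most $2^\ell$, while the rescaled denominator is at least $2^{\ell+k+4}$. Both sums are now $\#\mathrm P^O$ functions. Compute them exactly, or approximate them by F2. $\square$

### 4.1 Arbitrary Knowledge Bases and Type I

The *truncation* of a set of worlds consists of its first $T$ elements in lexicographic order, or all of them if there are fewer. Consider at most $m+1$ nonempty subsets of a set $A$, and a uniformly random $W\subseteq A$. Then:

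(a) $W$ meets all the subsets with probability at least $2^{-m-1}$.

(b) The probability that $W$ meets one of the subsets but misses its truncation is at most $(m+1)2^{-T}$.

For (a), fix one element of each subset. For (b), use the union bound. In this subsection $T=k+2m+6$, so that $\varepsilon:=(m+1)2^{m+1-T}\le2^{-k-5}$.

LEMMA 2. *The type III upper bounds in Table 1 hold for all depth one knowledge bases.*

PROOF. Fix $x$ and $Y$. A pair $(x,W)$ is a situation with pattern $Y$ iff $W\subseteq A_Y$ and $W$ meets each of the following sets:

- $A_Y\setminus[\phi_i]$, for every $i\notin Y$;
- $A_Y$ in *KD45*, or $A_Y\cap\{x\}$ in *S5*.

Replace these sets by their truncations. If one is empty, the number of solutions $W$ remains zero. Otherwise, by (a) and (b), it changes by a factor in $[1-\varepsilon,1]$.

Let $L$ be the union of the truncations. A model counter lists them by binary search and also computes $c(Y)$. Each $V\subseteq L$ equals $W\cap L$ for exactly $2^{c(Y)-|L|}$ sets $W\subseteq A_Y$. Apply Lemma 1 with $O=\mathrm{PP}$ to the triples $(x,Y,V)$ in which $V$ meets every truncation. The exponent is $H(x,Y)+c(Y)-|L|$, and $\mathcal A'$ consists of the triples satisfying $Q$. $\square$

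LEMMA 3. *The type I upper bounds in Table 1 hold.*

PROOF. The pattern of $W$ records which of the sets $X\setminus[\phi_i]$ it misses. In *KD45* and *S5*, $W$ must also meet $X$ or $\{x\}$, respectively. Define a modified model by truncating all these sets.

Let $Y_0$ index the tautologies among the $\phi_i$. In both models every pattern contains $Y_0$. Since $H$ is nonincreasing in the pattern, every pair $(x,W)$ has weight at most $2^{H(x,Y_0)}$ in both models.

Fix $x$. By (a), at least $2^{N-m-1}$ sets $W$ attain this weight in the original model. By (b), at most $(m+1)2^{N-T}$ sets are treated differently by the two models. Hence $Z_Q$ and $Z$ change by at most $\varepsilon Z$.

The truncations can be listed in advance, using an NP oracle or $O(mnT)$ calls. Let $L_x$ be their union when the real world is $x$. The modified model depends only on $x$ and $V=W\cap L_x$, and each $V$ has $2^{N-|L_x|}$ extensions. No further calls are needed, and Lemma 1 applies with the empty oracle. $\square$

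### 4.2 Type II

In type II we have $H(x,Y)=a(x)+b(Y)$, with $b$ nondecreasing and supermodular. Put
$$g(S)=b(S)+c(S),\qquad g^*=\max_S g(S),\qquad h(S)=g^*-g(S)\ge0.$$
Since $A_S\cap A_{S'}=A_{S\cup S'}$ and $A_S\cup A_{S'}\subseteq A_{S\cap S'}$,
$$c(S\cup S')+c(S\cap S')-c(S)-c(S')=|A_{S\cap S'}\setminus(A_S\cup A_{S'})|.$$
Thus $g$ is supermodular, and
$$h(S\cup S')+h(S\cap S')+|A_{S\cap S'}\setminus(A_S\cup A_{S'})|\le h(S)+h(S').\tag{1}$$

For a positive integer $T$, call $S$ *good* if $h(S)\le T$. There may be exponentially many good sets, but their model counts have a short common description.

LEMMA 4. *In time polynomial in the instance and $T$, and with a number of calls polynomial in $n,m,T$, one can build a table that describes a family containing all good sets. From the table alone, one can decide membership in the family and compute $c(S)$ for its members in polynomial time.*

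PROOF. Let $I$ be the union of the good sets. For $i\in I$, let $C_i$ be the intersection of the good sets containing $i$. We find $g^*$, $I$ and all $C_i$ by F3: maximize $g$ over all sets, over those containing $i$, and over those containing $i$ but not $j$.

Note that $j\in C_i$ implies $C_j\subseteq C_i$. Each $C_i$ is an intersection of at most $m$ good sets, so (1) gives
$$h(C_i)\le mT.\tag{2}$$
Our family consists of the *closed* sets, namely those $S\subseteq I$ with $C_i\subseteq S$ for all $i\in S$. Every good set is closed.

For each $C$ among the $C_i$, define
$$C^-=\{j\in C:C_j\neq C\},\qquad G_C=A_{C^-}\setminus A_C.$$
We claim that for closed $S$,
$$X\setminus A_S=\bigcup_{C\subseteq S}G_C.\tag{3}$$
Each $G_C$ on the right is disjoint from $A_S$. Conversely, given a world outside $A_S$, choose $i\in S$ such that the world falsifies $\phi_i$ and $C_i$ is minimal. The world satisfies every $\phi_j$ with $j\in C_i^-$, so it lies in $G_{C_i}$.

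The sets $G_C$ are nearly disjoint. Let $C\ne C'$, named so that $C\not\subseteq C'$. Every $j\in C\cap C'$ has $C_j\subseteq C'$, and hence $C_j\ne C$. So $C\cap C'\subseteq C^-$, which gives
$$G_C\cap G_{C'}\subseteq A_{C\cap C'}\setminus(A_C\cup A_{C'}).$$
By (1) and (2), this set has at most $2mT$ elements.

Therefore the set $L$ of worlds lying in two or more $G_C$ has size at most $m^3T$. List it by binary search with the counter. Store the sets $C_i$ and $G_C\cap L$, and the numbers $|G_C\setminus L|$. By (3),
$$c(S)=N-\sum_{C\subseteq S}|G_C\setminus L|-\Big|\bigcup_{C\subseteq S}(G_C\cap L)\Big|$$
for every closed $S$, where each distinct $C$ is counted once. $\square$

LEMMA 5. *The type II upper bounds in Table 1 hold.*

PROOF. In *K45*, inclusion-exclusion gives
$$Z_Q=\sum_x\sum_{Y\subseteq S}(-1)^{|S\setminus Y|}\,Q(x,Y)\,2^{a(x)+b(Y)+c(S)},\tag{4}$$
where the inner sum is over pairs $(Y,S)$. Find $a^*=\max_x a(x)$ with an NP oracle.

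Monotonicity of $b$ has two consequences. First, a term of (4) has absolute value at most $2^{a^*+g^*-h(S)}$. Second, $Z\ge2^{a^*+g^*}$. Indeed, if $S$ maximizes $g$, each of the $2^{c(S)}$ subsets of $A_S$ has a pattern containing $S$. This step uses that *K45* allows all these subsets, including the empty one.

Take $T=n+2m+k+2$ and divide (4) by $2^{a^*+g^*-T}$. Discard the terms in which $S$ is not closed. Each has absolute value below $1$. Use the table of Lemma 4 to replace each remaining term by an integer within $1$ of it. The total error is at most $2^n3^m$, while the rescaled $Z$ is at least $2^T$.

The resulting sum is a difference of two #P functions of the table and the visible part of the instance. Evaluating it for $Q$ and for $\top$ gives $\Pr(Q)$ within $2^{-k}$. $\square$

## 5. LOWER BOUNDS

Let $\psi(u,z)$ be a propositional formula with $u\in\{0,1\}^r$, $z\in\{0,1\}^s$ and $r\geq1$. Suppose that
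$$v(u)=|\{z:\psi(u,z)\}|\ge1\quad\text{for all }u.$$
Let $v^*=\max v$, and let $\pi(v)$ be the fraction of the maximizers of $v$ whose first bit is $1$. The type III lower bounds of Theorem 1 all follow from the next lemma.

LEMMA 6. *Let $\Gamma$ have type III. From $\psi$ and $k$ one can construct in polynomial time a $\Gamma$-knowledge base and a modal atom $Q$ with $|\Pr(Q)-\pi(v)|\le2^{-k}$. Moreover:*

1. *There are $\Theta(r)$ modal atoms, and $n$ and the length of each weight are $O(r+s+\log k)$.*
2. *For fixed $r,s,k$, only the formulas under $B$ depend on $\psi$. Their values at a world depend on at most one value $\psi(u,z)$, with $(u,z)$ determined by that world.*

Let $K=O(k+r+s)$ be a sufficiently large power of two. The *data worlds* are the $D=2^{r+s}K$ triples $(u,z,z')$, where $z'$ has $\log_2K$ bits. Put
$$E_u=\{(u,z,z'):\psi(u,z)\},\qquad\text{so that } |E_u|=Kv(u).$$

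When $W\ne\emptyset$, we can fix any arguments of a template by substituting $\top,\bot,B\top,B\bot$. Since $\Gamma$ does not have type I, some template increases in a modal argument for some setting of its other arguments. Hence, when $W\ne\emptyset$, we can implement a positive weight on $B\phi$, up to an irrelevant additive constant.

PROOF OF LEMMA 6 FOR *KD45* AND *S5*. Let $X$ be the set of data worlds. For $i\le r$ and $\beta\in\{0,1\}$, put $\phi_{i,\beta}=\psi\wedge(u_i=\beta)$. Give each $B\phi_{i,\beta}$ the weight $t=2N+K$, and let $Q=B\phi_{1,1}$.

A nonempty $W$ makes at most $r$ of these atoms true. It makes exactly $r$ true iff $W\subseteq E_u$ for some $u$. In that case we say that the situation *selects* $u$. The number of situations selecting $u$ is $\nu(|E_u|)$, where
$$\nu(e)=N(2^e-1)\ \text{ in KD45},\qquad \nu(e)=e\,2^{e-1}\ \text{ in S5}.\tag{5}$$
Each of them has weight $2^{tr}$.

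In both logics $\nu(e+K)\ge2^K\nu(e)$. So all maximizers of $v$ are selected with the same probability, and any other $u$ with at most $2^{-K}$ times that probability. The situations that select nothing have total weight at most $N2^N2^{t(r-1)}\le2^{tr-K}$.

Thus, except with probability $(2^r+1)2^{-K}\le2^{-k}$, a uniformly random maximizer $u$ is selected. In that event $Q$ holds iff $u_1=1$. $\square$

In *K45* this construction fails, because the empty set $W$ earns every reward. We need another way to force a choice between two beliefs.

LEMMA 7. *Let $\Gamma$ have type III in K45. Let $p$ be a proposition, and let $y_0,y_1$ be the truth values of $B\phi_0,B\phi_1$. There are a rational $\lambda\ge0$ and a fixed nonnegative rational combination of $\Gamma$-features whose value, whenever $W\neq\emptyset$, is*
$$\text{const}+\lambda(y_0+y_1)+\theta(p,y_0,y_1),$$
*where $\theta$ is either $y_0+y_1-2y_0y_1$ or $(2p-1)(y_1-y_0)$.*

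PROOF. Suppose first that some template decreases somewhere in a modal argument. Then weights of both signs on modal atoms are available. Since $y_0y_1$ is the value of $B(\phi_0\wedge\phi_1)$, we obtain the first form with $\lambda=0$.

Now suppose that all templates are nondecreasing in their modal arguments, and that some increment in a modal argument depends on an objective argument. Fixing the other arguments, and negating the objective one if necessary, gives
$$f'(p,y)=\text{const}+\gamma p+\alpha_py,\qquad \alpha_1>\alpha_0\ge0.$$
Up to a constant, $f'(p,y_1)+f'(\neg p,y_0)$ equals
$$\tfrac{\alpha_0+\alpha_1}{2}(y_0+y_1)+\tfrac{\alpha_1-\alpha_0}{2}(2p-1)(y_1-y_0).$$
Rescaling gives the second form.

In the remaining case every template is $a(\xi)+b(\eta)$ with $b$ nondecreasing. As $\Gamma$ does not have type II, some $b$ is not supermodular. It then violates supermodularity on a two-dimensional face of the cube, where it equals
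$$\text{const}+\alpha_0y_0+\alpha_1y_1-\gamma y_0y_1,\qquad\gamma>0.$$
Monotonicity gives $\alpha_0,\alpha_1\ge\gamma$. Add the copy with $y_0$ and $y_1$ exchanged, and divide by $\gamma$. This gives the first form with $\lambda=(\alpha_0+\alpha_1)/\gamma-1$. $\square$

In both forms $\theta$ is an integer at most $1$, and $\theta=1$ requires $y_0\ne y_1$. The two choices with $y_0\neq y_1$ attain $\theta=1$ for equally many values of $p$. We cancel the unwanted term $\lambda(y_0+y_1)$ by entropy, making each belief exclude a private block of worlds.

PROOF OF LEMMA 6 FOR *K45*. Drop the additive constant from the combination in Lemma 7. Let $\Delta\geq0$, which depends only on $\Gamma$, be an upper bound on its value when $W=\emptyset$. Let $t$ be the least integer such that $t\ge D+K$ and $t\lambda$ is an integer. Let $N$ be the least power of two with
$$N\ge D+(2\lambda+\Delta)tr+K.$$
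Then $n=r+s+\log_2(rK)+O(1)$, so we may choose $K=O(k+r+s)$ with $K\ge k+n+2r+2$.

Identify the first $D$ worlds with the data worlds. After them, reserve $2r$ disjoint intervals $R_{i,\beta}$ of length $t\lambda$. Let $\phi_{i,\beta}$ hold exactly on the sets $E_u$ with $u_i=\beta$ and on the non-data worlds outside $R_{i,\beta}$. These formulas have polynomial size.

Choose distinct propositions $p_1,\dots,p_r$. For each $i$, include the combination of Lemma 7 for $(p_i,\phi_{i,0},\phi_{i,1})$, multiplied by $t$. Let $Q=B\phi_{1,1}$.

We take patterns with respect to the $2r$ atoms $B\phi_{i,\beta}$. Let $\Theta(x,Y)\le r$ be the sum of the $r$ values of $\theta$, and let $d(Y)\le D$ be the number of data worlds in $A_Y$. For nonempty $W$,
$$H(x,Y)=t\lambda|Y|+t\,\Theta(x,Y),\qquad c(Y)=N-D-t\lambda|Y|+d(Y).$$
Therefore
$$H(x,Y)+c(Y)=N-D+d(Y)+t\,\Theta(x,Y).\tag{6}$$

If $\Theta=r$, then $Y=Y_u:=\{(i,u_i):i\le r\}$ for some $u$, and $d(Y_u)=Kv(u)$. The number $n_0\geq1$ of real worlds $x$ with $\Theta(x,Y_u)=r$ does not depend on $u$.

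Say that $(x,W)$ *selects* $u$ if $\Theta(x,Y_u)=r$, $W\subseteq A_{Y_u}$, and $W$ meets $E_u$. Such a $W$ is nonempty and has pattern exactly $Y_u$. Put $M=2^{N-D+Kv^*+tr}$. By (6), the situations selecting any given maximizer have the same total weight,
$$n_0M(1-2^{-Kv^*})\ge M/2.$$

For fixed $(x,Y)$, the remaining situations with $W\neq\emptyset$ have total weight at most $2^{-K}M$. There are three cases:

- If $\Theta\le r-1$, use (6) and $t\ge D+K$.
- If $\Theta=r$ and $Y=Y_u$ with $v(u)<v^*$, then $d(Y)\le Kv^*-K$.
- If $\Theta=r$ and $Y=Y_u$ with $v(u)=v^*$, only sets $W$ missing $E_u$ remain. They form a fraction $2^{-Kv^*}$ of the subsets of $A_Y$.

Finally, each of the $N$ situations with $W=\emptyset$ has weight at most $2^{\Delta tr}\le2^{-K}M$.

Hence a uniformly random maximizer is selected except with probability $2N(4^r+1)2^{-K}\le2^{-k}$. In that event $Q$ holds iff $u_1=1$. Properties 1 and 2 are immediate from the two constructions. $\square$

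PROOF OF THEOREM 1. The upper bounds are Lemmas 2, 3 and 5.

*Types I and II.* With an empty knowledge base, $\Pr(\phi)=c(\phi)/N$. So precise inference is PP-hard. Also, $\Pr(B\phi)=1$ if $\phi$ is a tautology. Otherwise, after adding three unused propositions, $\phi$ fails in at least eight worlds. At least half of all pairs $(x,W)$ are situations, so $\Pr(B\phi)\le2^{-7}$. Thus approximate inference is NP-hard.

In type II, some $b$ is nondecreasing and nonconstant. Substituting $B\phi$ for all its arguments implements a positive weight on $B\phi$ in every situation. Add three unused propositions, so that $c=c(\phi)$ and $N/2$ are multiples of $8$, and use the weight $w=N/2-4$. The odds of $B\phi$ are
$$2^{w+c}:(2^N-2^c).$$
They are at least $16:1$ if $c>N/2$, and at most $1:8$ otherwise. Approximate inference therefore decides the PP-complete problem of majority satisfiability.

*Type III, approximate inference.* Given $\chi(u,z)$ as in F1, let $R\ge2$ be the number of assignments $z$. Let $\alpha(u)$ and $\bar\alpha(u)=R-\alpha(u)$ count the satisfying and the falsifying ones. Define
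$$v(0,u)=R+2,\qquad v(1,u)=2\alpha(u)+1.$$
This is a positive #P function, so the parsimonious Cook–Levin reduction gives a formula $\psi$ for it. We have $\pi(v)=1$ if a heavy $u$ exists, and $\pi(v)=0$ otherwise. Lemma 6 and F1 give $\mathrm{NP}^{\mathrm{PP}}$-hardness.

*Type III, precise inference.* For $R/2<j\le R$, define the positive #P function
$$v(0,u,j)=1+R^2,$$
$$v(1,u,j)=1+(\alpha(u)+R-j)(\bar\alpha(u)+j)=1+R^2-(\alpha(u)-j)^2.$$
Let $J$ be the number of pairs $(u,j)$, and let $q\le J$ be the number of heavy $u$. Then $\pi(v)=q/(q+J)$. The possible values of this fraction are at least $1/(4J)$ apart, so polynomially many bits determine $q$. Lemma 6 and F1 give $\mathrm{PP}^{\mathrm{PP}}$-hardness.

*Type III, black-box calls.* Let two players hold sets $U_1,U_2\subseteq\{u\in\{0,1\}^r:u_1=1\}$. Take $z\in\{0,\dots,7\}$. If $u_1=0$, let $\psi(u,z)$ hold iff $z<4$. If $u_1=1$, let it hold iff
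$$z=0,\quad\text{or}\quad z\in\{1,2\}\text{ and }u\in U_1,\quad\text{or}\quad z\in\{3,4\}\text{ and }u\in U_2.$$
Then $v(u)=4$ when $u_1=0$. For the other $u$, we have $v(u)=5$ on $U_1\cap U_2$ and $v(u)\le3$ elsewhere. So $\pi(v)$ is $1$ if the sets intersect and $0$ otherwise.

Apply Lemma 6 with $k=4$. By property 2, both players know the visible part of the instance. The worlds can also be divided between them in advance, so that each knows the values of all hidden formulas on their own worlds. They answer a call by exchanging their two partial counts, which takes $2(n+1)=O(r)$ bits. An estimate of $\Pr(Q)$ within $1/3$ decides intersection. By F4 it needs $\Omega(2^r/r)=2^{\Omega(m)}$ calls. $\square$

PROOF OF THEOREM 2. The claim for *K45* is Lemma 5. In *KD45* and *S5*, there are $\nu(c(S))$ situations with $W\subseteq A_S$. By inclusion-exclusion, the $2^m$ values $c(S)$ determine the number of situations with each pattern, and hence the answer.

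For the lower bound, let $r=\lfloor m/2\rfloor$. Take as worlds the triples $(u,z,z')$ with $u\in\{0,1\}^m$, and put
$$\phi_i=u_i\wedge(|u|=r)\wedge\psi(u,z),$$
where $|u|$ is the Hamming weight. Let $w=2N+K$, where $K$ is the least power of two that is at least $m+5$.

A nonempty $W$ makes at most $r$ atoms true, with equality iff $W\subseteq E_u$ for some $u$ with $|u|=r$. The calculation following (5) applies unchanged. Except with probability $(2^m+1)2^{-K}\leq1/16$, the situation selects a maximizer of $v$ among these $u$.

Use the formula $\psi$ of the preceding proof, with $U_1$ and $U_2$ drawn from the $\binom{m-1}{r-1}=\Omega(2^m/\sqrt m)$ strings that have $|u|=r$ and $u_1=1$. Here $n=m+O(\log m)$, so a call costs $O(m)$ bits. F4 gives the bound. $\square$

COROLLARY 1. *In KD45 and S5, approximate inference is $\mathrm{NP}^{\mathrm{PP}}$-hard and precise inference is $\mathrm{PP}^{\mathrm{PP}}$-hard even if all formulas have the same positive weight, written in binary, and each formula and the query is a belief in a clause of at most three literals.*

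PROOF. Take $\psi$ in 3CNF. Give the weight $t=2N+K$ to each $Bu_i$, each $B\neg u_i$, and the belief in each clause of $\psi$. A nonempty $W$ satisfies the largest possible number of these formulas iff $W\subseteq E_u$ for some $u$. The proof of Lemma 6 then applies with the query $Bu_1$. $\square$

## 6. PROBABILITY CONSTRAINTS AND INFINITE DOMAINS

The weights in Section 5 are exponentially large. This is the natural scale for the model: in *K45*, obtaining $\Pr(Bp)=1/2$ from the single formula $Bp$ takes a weight close to $N/2$. The hardness also remains when the input contains no weights.

THEOREM 3. *In each of the three logics, consider the maximum entropy distribution under consistent constraints of the form*
$$\Pr(B\bot)=0,\qquad\Pr(B\psi)=1,\qquad\Pr(Bu_i)=\Pr(B\neg u_i)=\tfrac12\quad(0\le i\le r).\tag{7}$$
*Approximate inference is $\mathrm{NP}^{\mathrm{PP}}$-hard and precise inference is $\mathrm{PP}^{\mathrm{PP}}$-hard. The same holds for the limit of the query probability as unused propositions are added, on instances where that limit exists.*

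PROOF. Given a formula $\psi_0$ with counting function $v$ as in Section 5, put
$$\psi(u_0,u,z)=\psi_0(u_1\oplus u_0,\dots,u_r\oplus u_0,z),$$
and add $\log_2K$ unused propositions. The constraints force the formula
$$F=\neg B\bot\wedge B\psi\wedge\bigwedge_{i=0}^r(Bu_i\vee B\neg u_i)$$
to have probability $1$.

Complementing all of $u_0,\dots,u_r$ preserves $\psi$. Hence the uniform distribution on the situations satisfying $F$ meets (7), and so it is the maximum entropy distribution. Each of these situations selects one value of $(u_0,u)$. Their numbers are given by (5), with *K45* counted as *KD45*.

For $Q=B(u_0\oplus u_1)$ it follows that $|\Pr(Q)-\pi(v)|\le2^{r+1-K}$. In particular, the limit is exactly $\pi(v)$. The two choices of $v$ in the proof of Theorem 1 give the hardness claims. $\square$

The same construction applies to the counting problem of [12, Theorem 1].

COROLLARY 2. *In each of the three logics, computing the number of situations that satisfy a depth one formula, in floating-point notation, is $\mathrm{NP}^{\mathrm{PP}}$-hard within a factor of $2$. It is $\mathrm{PP}^{\mathrm{PP}}$-hard with relative error $2^{-k}$, for $k$ given in unary.*

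PROOF. In the preceding proof, $\Pr(Q)$ is the ratio of the counts for $F\wedge Q$ and $F$. For the first claim, this ratio is exponentially close to $0$ or to $1$. For the second, polynomially many bits of it suffice. $\square$

## 7. RELATED WORK

The model, the counting rules (5) and the use of inclusion-exclusion come from [12], which gives no complexity lower bounds. Papai and Kautz [11] treat several agents by coarsening the state space, which changes the distribution. The closest precedent for the selection effect is the work of Grove, Halpern and Koller [6] on unary first-order logic. There, asymptotic conditional probabilities are governed by the descriptions that realize the most atoms. In Bayesian networks, $\mathrm{NP}^{\mathrm{PP}}$ and $\mathrm{PP}^{\mathrm{PP}}$ arise from marginal MAP [13] and the same-decision probability [3]. Those queries contain an explicit maximization or threshold, whereas ours ask for an ordinary marginal.

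Supermodularity is a known dividing line for valued constraints [4] and for approximate counting [2]. Restricting a function to a two-dimensional face and cancelling its linear terms is a standard technique in that literature. In our setting the linear terms are cancelled by the entropy of the belief set. Djolonga and Krause [5] use submodular optimization for variational inference in log-supermodular models. Lemma 4 adapts the classical description of exact minimizers by closed sets [14] to near-optimal sets, and adds a bound on the overlaps of the excluded worlds. Deriving query lower bounds from communication complexity is also a standard method (see, e.g., [1]).

## 8. CONCLUSIONS AND FUTURE WORK

We classified single-agent, depth one inference with additive error for every finite set of templates. The exponential number of counter calls in [12] can be reduced to a polynomial exactly in types I and II. In type III, no method that sees the contents of beliefs only through polynomially many calls can guarantee error $1/3$. For positively weighted beliefs, the consistency axiom alone moves the problem from type II to type III, and inclusion-exclusion is then optimal in its number of calls up to a factor $O(m^{3/2})$.

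Our classification restricts the shapes of features but not the way they share propositions. It remains open which structural restrictions, such as bounds on treewidth, make inference tractable.
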